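# Minimax Dynamic Regret on Every Interval for Adversarial Linear Mixture MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic linear mixture MDPs with an unknown transition, adversarial rewards and full-information feedback. Let $d$ be the feature dimension, $H$ the horizon, $K$ the number of episodes and $\bar P_K$ the path length of the comparator. The best known dynamic regret, due to Li, Zhao and Zhou, is optimal when $d\ge H$, the number of states $S$ counts as a logarithmic factor, and $K$ is large relative to $S$. Their algorithm solves global convex programs, and they ask whether a cheaper method can do as well.

We remove the three restrictions and strengthen the guarantee. With $A$ actions and no knowledge of the path length, we obtain

$$\widetilde O\Big(dH\sqrt{G_I}+\sqrt{\Lambda\,G_I\,(H+\bar P_I)}\Big),\qquad \Lambda=\min\{H\log A,\ \log(SA)\},$$

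simultaneously on every interval $I$ of episodes, where $G_I\le H|I|$ is the comparator's return on $I$. The bound holds for all $d,H,K,S$ and has no lower-order terms. A lower bound shows that its worst case is minimax optimal up to logarithmic factors, including the factor $\Lambda$. The branch $H\log A$ is attained by policy optimization with closed-form updates, even for infinitely many states. The branch $\log(SA)$ needs $O(H\log(SAHK))$ sweeps of local updates per base-learner and episode.

## 1 Introduction

A reinforcement learning agent often has to pursue goals that change while the dynamics of its environment stay the same. Adversarial Markov decision processes (MDPs) model this by letting an opponent pick a new reward function in each episode. When there are many states, the dynamics must also be learned through a compact model. We work with linear mixture MDPs (Ayoub et al., 2020), whose transition is an unknown linear combination of $d$ known features.

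Early work on this setting bounds the *static regret*, which compares the learner with one fixed policy (Cai et al., 2020; He et al., 2022). If the rewards keep changing, no fixed policy may be good. We therefore compare the learner's policies $\pi_k$ with an arbitrary sequence $\pi^c_1,\dots,\pi^c_K$, on an arbitrary interval $I\subseteq[K]$:

$$\text{D-Reg}_I(\pi^c_{1:K})=G_I-\sum_{k\in I}V^{\pi_k}_{k,1}(s_{k,1}),\qquad G_I=\sum_{k\in I}V^{\pi^c_k}_{k,1}(s_{k,1}).\tag{1}$$

Here $V^\pi_{k,1}(s_{k,1})$ is the expected return of $\pi$ in episode $k$. The usual *dynamic regret* is the case $I=[K]$.

**Table 1.** Dynamic regret on $[K]$, up to logarithmic factors. The first four rows also omit lower-order terms and any logarithms of $S$ and $A$. The path lengths $P_K$ and $\bar P_K$ are defined in Section 3. The lower bound is capped at $HK$.

| Reference | Dynamic regret | Path length | Update |
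|---|---|---|---|
| Zhong et al. (2021) | $dH^{7/4}K^{3/4}+H^2K^{2/3}P_K^{1/3}$ | known | closed form |
| Li et al. (2023), $d\ge H$ | $d\sqrt{H^3K}+H^2\sqrt{(K+P_K)(1+P_K)}$ | known | closed form |
| Li et al. (2024a) | $dHS\sqrt K+\sqrt{HK(H+\bar P_K)}$ | unknown | global program |
| Li et al. (2024b), large $K$ | $d\sqrt{H^3K}+\sqrt{dH^4K}+\sqrt{HK(H+\bar P_K)}$ | unknown | global program |
| **Theorem 1, SOPE** | $d\sqrt{H^3K}+H\sqrt{K(H+\bar P_K)\log A}$ | unknown | closed form |
| **Theorem 1, SOPE+** | $d\sqrt{H^3K}+\sqrt{\Lambda HK(H+\bar P_K)}$ | unknown | local programs |
| **Theorem 2, lower bound** | $d\sqrt{H^3K}+\sqrt{\Lambda HK(H+\bar P_K)}$ | / | / |

The strongest earlier result we know is Theorem 1 of Li et al. (2024b). It gives $\widetilde O(d\sqrt{H^3K}+\sqrt{HK(H+\bar P_K)})$ without knowledge of $\bar P_K$, subject to three restrictions.

- The proof yields a further term $\sqrt{dH^4K}$, which is dropped by assuming $d\ge H$.
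- The bound hides $\log S$, so it says nothing about infinite state spaces.
- The proof assumes that all entries of the uniform policy's occupancy measure are at least $1/(HK)$. This forces $HK\ge S^2A$.

Their algorithm also projects onto a set of occupancy measures with $HS^2A$ coordinates in every episode. They leave open whether a more efficient method can reach similar guarantees.

We propose the **S**oft **O**ptimistic **P**olicy **E**nsemble (SOPE) and an extension, SOPE+, with the following results.

1. **The minimax rate without these restrictions.** We obtain $\widetilde O(d\sqrt{H^3K}+\sqrt{\Lambda HK(H+\bar P_K)})$ for all parameters, together with a matching lower bound. For $d<H$, the transition term improves by a factor $\sqrt{H/d}$.
2. **A policy-based algorithm.** SOPE runs $O(\log K)$ closed-form backward passes per episode. It needs no knowledge of the path length, and its regret does not depend on $S$. It is minimax optimal for large state spaces.
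3. **Interval and first-order guarantees.** The bounds hold on all intervals at once and scale with $G_I$ instead of $H|I|$. This can save a polynomial factor in $K$ even when the three restrictions hold (Remark 4).

For small $S$, the path-length term of SOPE exceeds the optimal one by the factor $\sqrt{H\log A/\log(SA)}$. SOPE+ removes this factor by adding base-learners of the kind used by Li et al. (2024b). We implement those by local sweeps, but they still enumerate the states.

**Organization.** Section 2 covers related work and Section 3 the model. Section 4 develops the algorithm, Section 5 states the guarantees, and Section 6 concludes. Complete proofs are in the appendices.

**Notations.** We write $[n]=\{1,\dots,n\}$, $\|x\|_\Sigma=\sqrt{x^\top\Sigma x}$, and $[x]_{[a,b]}$ for $x$ clipped to $[a,b]$. The set of distributions on $\mathcal X$ is $\Delta(\mathcal X)$. In our results, $\widetilde O$ hides logarithms of $K,H,B,1/\delta$ only.

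## 2 Related Work

**Non-stationary adversarial MDPs.** Dynamic regret for tabular MDPs was studied by Fei et al. (2020) and Zhao et al. (2022). Table 1 lists the results for linear mixture MDPs. Li et al. (2023) also give a policy-based ensemble for unknown path length, whose bound has an extra term counting the switches of the best base-learner. Close to our design is MetaCURL (Moreno et al., 2024b), which aggregates closed-form policy learners over step sizes and starting times. It permits concave utilities and changing dynamics. However, it assumes that the dynamics are known up to observed external noise, so it needs no exploration.

**Static regret.** For linear mixture MDPs, He et al. (2022) reach the optimal static regret when $d\ge H$, and Yu et al. (2026) treat constraints. Ji et al. (2024) obtain a horizon-free bound, depending on $\log S$, for homogeneous transitions. For known transitions, Schlisselberg et al. (2026) obtain $O(\sqrt{H^3K\log A})$ by policy optimization. They also prove a static lower bound in which essentially the same factor $\Lambda$ appears. Theorem 2 uses the same tree idea with a switching comparator.

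**Tools we build on.** Soft Bellman backups implement mirror descent with conditional entropy (Neu et al., 2017). They were used in online MDPs by Moreno et al. (2024a) and, with optimism and bandit feedback, by Li and Tsuchiya (2026). The latter paper contains the static form of inequality (9) below. We combine these backups with fixed share (Herbster and Warmuth, 1998; Cesa-Bianchi et al., 2012).

Our meta-algorithm is a fixed-share form of Prod with multiple learning rates (Gaillard et al., 2014; see also Daniely et al., 2015). Dynamic regret on intervals comes from online convex optimization (Cutkosky, 2020; Zhang et al., 2020). Regression weights that account for both variance and uncertainty are due to Zhou and Gu (2022). Our estimator uses two moments in place of their hierarchy of moments, and its concentration proof follows the recursive method of Dani et al. (2008) and Zhou et al. (2021).

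## 3 Problem Setup

**Episodic adversarial MDPs.** The state space $\mathcal S$ is countable, of size $S\le\infty$. The action space $\mathcal A$ has finite size $A\ge2$. The transitions $\mathbb P_1,\dots,\mathbb P_H$ are fixed and unknown.

Before episode $k$, the environment picks a state $s_{k,1}$ and rewards $r_{k,h}:\mathcal S\times\mathcal A\to[0,1]$. It may use everything that happened in earlier episodes. The learner sees $s_{k,1}$ and picks a Markov policy $\pi_k$, possibly using fresh randomness. It follows this policy, observing the trajectory $s_{k,1},a_{k,1},\dots,s_{k,H+1}$, and then observes all of $r_k$.

We set $V^\pi_{k,1}(s)=\mathbb E_\pi[\sum_h r_{k,h}(s_h,a_h)\mid s_1=s]$. For $f:\mathcal S\to\mathbb R$, the mean and variance of $f$ under $\mathbb P_h(\cdot|s,a)$ are $[\mathbb P_hf](s,a)$ and $[\mathbb V_hf](s,a)$.

**Definition 1 (Linear mixture MDPs).** The MDP is a $B$-bounded linear mixture MDP if $\mathbb P_h(s'|s,a)=\langle\phi(s'|s,a),\theta_h^*\rangle$ for a known map $\phi$ into $\mathbb R^d$ and unknown vectors with $\|\theta^*_h\|_2\le B$. In addition, $\phi_f(s,a)=\sum_{s'}\phi(s'|s,a)f(s')$ must satisfy $\|\phi_f(s,a)\|_2\le1$ for all $f:\mathcal S\to[0,1]$.

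**Occupancy measure.** Given an initial state, a policy and a transition, the occupancy measure $q=(q_h)_{h\in[H]}$ lists the laws $q_h$ of $(s_h,a_h,s_{h+1})$. Inner products with $q$ sum over $(h,s,a,s')$. Let $q^c_k$ be the occupancy measure of $\pi^c_k$ under $\mathbb P$ from $s_{k,1}$. Then $G_I=\sum_{k\in I}\langle q^c_k,r_k\rangle$.

**Non-stationarity measure.** For $I=\{k_1,\dots,k_2\}$, define

$$\bar P_I=\sum_{k=k_1+1}^{k_2}\sum_{h=1}^H\|q^c_{k,h}-q^c_{k-1,h}\|_1,\qquad \bar P_K=\bar P_{[K]}.$$

Some earlier bounds use $P_K=\sum_{k\ge2}\sum_h\max_s\|\pi^c_{k,h}(\cdot|s)-\pi^c_{k-1,h}(\cdot|s)\|_1$. For a fixed initial state, $\bar P_K\le HP_K$ (Zhao et al., 2022, Lemma 6).

## 4 The Proposed Algorithm

We first identify what limits the existing methods and then describe ours.

### 4.1 Analysis of Existing Methods

**Tuning the step size.** A standard policy-based analysis writes the regret as a sum of local regrets, weighted by how often the comparator visits each state. These weights are unknown and change with $k$. A meta-algorithm placed at each state must cope with them, and Li et al. (2024b) identify this as the obstacle for policy-based methods.

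Soft backups avoid the problem. They bound the comparator's return by one observable number per episode, plus a term that telescopes up to $\bar P_I$. A single meta-algorithm can then use these numbers as scores. The remaining task is to show that the scores do not overstate the true returns by much, whichever base-learner is played.

**Learning the transition.** The term $\sqrt{dH^4K}$ arises from the bound on the total estimated variance, which compares optimistic and true values one stage at a time. We telescope the variances of the optimistic soft values directly. We also choose regression weights whose error is controlled by the confidence widths themselves, so no other error terms appear.

### 4.2 Our Method: An Ensemble of Scored Policies

Fix $\delta\in(0,1)$ and set

$$\iota=\log\frac{6HK^3(1+B^2)}{\delta},\quad \beta=6\sqrt{d\iota},\quad\gamma=\frac1{2K},\quad N=1+\Big\lfloor\frac{\log_2K}2\Big\rfloor,\quad\mathcal H=\{2^{-j-4}:j\in[N]\}.$$

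All base-learners share the confidence sets $\mathcal C_{k,h}=\{\theta:\|\theta-\hat\theta_{k,h}\|_{\Sigma_{k,h}}\le\beta\}$, built in Section 4.2.3. Let $\mathcal E$ be the event that $\theta^*_h\in\mathcal C_{k,h}$ for all $k\in[K]$ and $h\in[H]$.

SOPE has one *soft learner* for each step size $\varepsilon\in\mathcal H$. When $S<\infty$, SOPE+ also has one *projection learner* for each $\varepsilon\in\mathcal H$. Base-learner $i$ has step size $\varepsilon_i$ and proposes a policy $\pi^i_k$. After seeing $r_k$, it reports functions $W^i_{k,h}:\mathcal S\to[0,H]$ and a score $v^i_k\in[0,H]$.

> **Algorithm 1: SOPE and SOPE+**
>
> Set $w_1^i=1$ for all $i$. For $k=1,\dots,K$:
>
> 1. Draw $i_k$ from the distribution $p^i_k\propto\varepsilon_iw^i_k$.
> 2. Play $\pi_k=\pi_k^{i_k}$, then observe the trajectory and $r_k$.
> 3. Let each base-learner compute $W^i_k$ and $v^i_k$, and update by (3) or (4).
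> 4. Update the weights by (5).
> 5. Update the confidence sets by (6), using $W^{i_k}_k$.

#### 4.2.1 Base-learners

We omit the index $i$ in this subsection.

**Soft learner.** Let $\eta=\varepsilon/H$ and let $\pi_1$ be uniform. Starting from $W_{k,H+1}=0$, compute

$$\begin{aligned}Q_{k,h}(s,a)&=r_{k,h}(s,a)+\Big[\langle\hat\theta_{k,h},\phi_{W_{k,h+1}}(s,a)\rangle+\beta\|\phi_{W_{k,h+1}}(s,a)\|_{\Sigma_{k,h}^{-1}}\Big]_{[0,H-h]},\\ W_{k,h}(s)&=\frac1\eta\log\sum_a\pi_{k,h}(a|s)\,e^{\eta Q_{k,h}(s,a)}.\end{aligned}\tag{2}$$

Both functions take values in $[0,H-h+1]$. The score and the next policy are

$$v_k=e^{-\varepsilon}W_{k,1}(s_{k,1}),\qquad\pi_{k+1,h}(a|s)=(1-\gamma)\,\pi_{k,h}(a|s)\,e^{\eta(Q_{k,h}(s,a)-W_{k,h}(s))}+\frac\gamma A.\tag{3}$$

The discount $e^{-\varepsilon}$ offsets the upward bias of the soft backup, which would otherwise favor large step sizes.

**Projection learner.** This is a fixed-share variant of the occupancy-measure method (Zimin and Neu, 2013; Ji et al., 2024; Li et al., 2024b). It keeps distributions $\mu_{k,h}$ on $\mathcal S\times\mathcal A\times\mathcal S$, which are uniform for $k=1$. Define

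$$\mathcal P_{k,h}(s,a)=\{\langle\phi(\cdot|s,a),\theta\rangle:\theta\in\mathcal C_{k,h}\}\cap\Delta(\mathcal S).$$

If this set is empty, which cannot happen on $\mathcal E$, replace it by $\Delta(\mathcal S)$.

Let $\mathcal D_k$ be the set of occupancy measures from $s_{k,1}$ of all pairs $(\pi,\widehat{\mathbb P})$ with $\widehat{\mathbb P}_h(\cdot|s,a)\in\mathcal P_{k,h}(s,a)$. It is described by the flow constraints and the conditions $q_h(s,a,\cdot)\in\operatorname{cone}\mathcal P_{k,h}(s,a)$, so it is compact and convex. Let $q^*_k$ minimize $\sum_h\mathrm{KL}(q_h\|\mu_{k,h})$ over $\mathcal D_k$.

The learner finds such a pair $(\pi_k,\widehat{\mathbb P}_k)$ whose occupancy measure $\hat q_k$ satisfies $\|\hat q_k-q^*_k\|_\infty\le\gamma/(S^2A)$. It takes $Q_{k,h}$ and $W_{k,h}$ to be the ordinary action-value and value functions of $\pi_k$ under $(\widehat{\mathbb P}_k,r_k)$. Then it sets

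$$v_k=W_{k,1}(s_{k,1})=\langle\hat q_k,r_k\rangle,\qquad\tilde q_k=(1-\gamma)\hat q_k+\frac\gamma{S^2A},\qquad\mu_{k+1,h}\propto\tilde q_{k,h}\,e^{\varepsilon r_{k,h}}.\tag{4}$$

The mixture $\tilde q_k$ need not be an occupancy measure. This is why no reachability assumption is required.

**Lemma 1.** *Let $\lambda_{\rm s}=H\log(6AK)$ and $\lambda_{\rm p}=\log(23S^2AK)$. On $\mathcal E$, for all intervals $I$ and all comparators, a base-learner with step size $\varepsilon$ satisfies*

$$\sum_{k\in I}v_k\ge(1-\varepsilon)G_I-\frac{\lambda(H+\bar P_I)}\varepsilon,$$

*where $\lambda=\lambda_{\rm s}$ for a soft learner and $\lambda=\lambda_{\rm p}$ for a projection learner.*

#### 4.2.2 Meta-algorithm

With $\bar v_k=\sum_ip^i_kv^i_k$, the weights evolve as

$$w^i_{k+1}=w^i_k\Big(1+\varepsilon_i\frac{v^i_k-\bar v_k}H\Big)+1.\tag{5}$$

**Lemma 2.** *For every base-learner $i$ and interval $I$,*

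$$\sum_{k\in I}\bar v_k\ge(1-2\varepsilon_i)\sum_{k\in I}v^i_k-\frac{H\iota}{\varepsilon_i}.$$

**Remark 1.** Lemma 2 does not involve the comparator, so the changing state weights of Section 4.1 never enter the meta-regret.

#### 4.2.3 Two-moment Value-targeted Regression

Let $\Sigma_{1,h}=B^{-2}\mathrm{Id}$, $y_{1,h}=0$ and $\hat\theta_{k,h}=\Sigma_{k,h}^{-1}y_{k,h}$. After episode $k$, we form two targets for each stage $h$. Suppressing $(k,h)$, define for $j=1$ and then $j=2$

$$f_1=\frac{W^{i_k}_{k,h+1}}H,\qquad f_2=(f_1-m_1)^2,$$

$$x_j=\phi_{f_j}(s_{k,h},a_{k,h}),\qquad m_j=[\langle\hat\theta_{k,h},x_j\rangle]_{[0,1]},\qquad u_j=\beta\|x_j\|_{\Sigma_{k,h}^{-1}}.$$

Both targets take values in $[0,1]$. Put $u_{k,h}=u_1+u_2$ and $\sigma^2=m_2+u_{k,h}+1/K$, and update

$$\Sigma_{k+1,h}=\Sigma_{k,h}+\sigma^{-2}\sum_{j=1}^2x_jx_j^\top,\qquad y_{k+1,h}=y_{k,h}+\sigma^{-2}\sum_{j=1}^2x_jf_j(s_{k,h+1}).\tag{6}$$

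**Lemma 3.** *With probability at least $1-\delta$, the event $\mathcal E$ holds and, for all intervals $I$ and all $\varepsilon\in\mathcal H$,*

$$\sum_{k\in I}V^{\pi_k}_{k,1}(s_{k,1})\ge(1-13\varepsilon)\sum_{k\in I}\bar v_k-\frac{291\,d^2H^2\iota^2}\varepsilon.$$

**Remark 2.** The mean of $f_2$ bounds the variance of $f_1$, and it also bounds the variance of $f_2$. One weight therefore serves both targets, and no higher moments are needed.

**Implementation details.** With an explicit finite feature table, a soft learner costs $O(HSA(Sd+d^2))$ operations per episode and calls no optimization routine.

For large state spaces it is customary to count an evaluation of $\phi_f(s,a)$ as one oracle call, which absorbs the cost of evaluating $f$ at the next states. In that model, $\pi^i_{k,h}(\cdot|s)$ is computed on demand from $Q^i_{j,h}(s,\cdot)$ for $j<k$. Episode $k$ of SOPE then takes $O(kA(H+N))$ calls and $O(d^2)$ further operations per call.

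The projection learner can also be run by dynamic programming.

**Proposition 1.** *The pair $(\pi_k,\widehat{\mathbb P}_k)$ of a projection learner can be found with $O(H\log(SAHK))$ forward and backward sweeps. On $\mathcal E$, a backward sweep solves one convex program in $d$ variables for each $(h,s,a)$ and computes one softmax for each $(h,s)$.*

## 5 Theoretical Guarantees

### 5.1 Upper and Lower Bounds

Recall that $\Lambda=\min\{H\log A,\log(SA)\}$.

**Theorem 1.** *Let $\lambda=\lambda_{\rm s}$ for SOPE and $\lambda=\min\{\lambda_{\rm s},\lambda_{\rm p}\}$ for SOPE+. With probability at least $1-\delta$, for all intervals $I\subseteq[K]$ and all comparator sequences,*

$$\text{D-Reg}_I(\pi^c_{1:K})\le171\,dH\iota\sqrt{G_I}+10\sqrt{\lambda\,G_I\,(H+\bar P_I)}.\tag{7}$$

*In particular, SOPE+ (or SOPE, if $S=\infty$) satisfies*

$$\text{D-Reg}_{[K]}(\pi^c_{1:K})\le\widetilde O\Big(d\sqrt{H^3K}+\sqrt{\Lambda HK(H+\bar P_K)}\Big).\tag{8}$$

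**Remark 3.** Since $\Lambda\le\log(SA)$, the bound (8) recovers the rate of Li et al. (2024b, Theorem 1) without its restrictions. SOPE alone attains (8) whenever $\log S=\Omega(H\log A)$ or $(H+\bar P_K)\log A=O(d^2H)$.

For a fixed initial state, the path-length term of SOPE is $\widetilde O(\sqrt{H^3K(1+P_K)\log A})$. This improves the corresponding term of the policy-based method of Li et al. (2023) by a factor $\sqrt H$, and $P_K$ need not be known.

**Remark 4.** Suppose the comparator's occupancy measure changes only inside a window of $\sqrt K$ episodes, where it accumulates $\bar P_K=\Theta(H\sqrt K)$. The bound of Li et al. (2024b) then grows as $K^{3/4}$. Applying (7) before, inside and after the window gives a bound that grows as $\sqrt K$, up to logarithms.

**Theorem 2.** *Let $d,H,S,A,B\ge2$ and $\Gamma\ge0$. For every algorithm there is a $B$-bounded linear mixture MDP of dimension $d$, with at most $S$ states, $A$ actions, a fixed initial state and rewards drawn in advance, such that*

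$$\mathbb E\Big[\sup_{\pi^c_{1:K}:\,\bar P_K\le\Gamma}\text{D-Reg}_{[K]}(\pi^c_{1:K})\Big]\ge\frac1{34}\min\Big\{HK,\ \sqrt{\Lambda HK(H+\Gamma)}\Big\}.$$

*If also $d\ge4$, $H\ge3$, $K\ge5H$, $S\ge H+2$ and $A\ge2^{d-1}$, the right side can be replaced by*

$$\Omega\Big(\min\Big\{HK,\ d\sqrt{H^3K}+\sqrt{\Lambda HK(H+\Gamma)}\Big\}\Big).$$

**Remark 5.** The regret never exceeds $HK$. Taking $\delta=1/K$ in (8) therefore shows that the last expression is the minimax rate in this range, up to logarithms of $K,H,B$. In particular, no bound that is free of $S$ can improve the path-length term of SOPE by a power of $H$. The proof of the lower bound in Li et al. (2024b) carries a factor $\log(SA)$. Theorem 1 shows that this factor saturates at $H\log A$, up to the same logarithms.

### 5.2 Proof Overview

The proof of Theorem 1 passes from the comparator to the learner in three steps:

$$G_I\ \longrightarrow\ \sum_{k\in I}v^i_k\ \longrightarrow\ \sum_{k\in I}\bar v_k\ \longrightarrow\ \sum_{k\in I}V^{\pi_k}_{k,1}(s_{k,1}).$$

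Each step loses a factor $1-O(\varepsilon_i)$ and an additive term proportional to $1/\varepsilon_i$.

- *Base-regret (Lemma 1).* The comparator's excess return is bounded by a log-ratio of consecutive iterates. Summation by parts turns the sum into the path length.
- *Meta-regret (Lemma 2).* Each weight is at least one and the total weight grows linearly. No base-learner can therefore outscore the ensemble by much on any interval.
- *Estimation error (Lemma 3).* One Bellman inequality bounds both the score and the total variance by the true return plus the confidence widths. The widths are in turn bounded through the total variance, and we solve the resulting inequality.

We then choose the best $\varepsilon_i$ in hindsight, separately for each interval and comparator.

## 6 Conclusion and Future Work

We determined the minimax dynamic regret of adversarial linear mixture MDPs up to logarithmic factors, without assuming $d\ge H$ or a small state space. The upper bound holds on every interval, and for large state spaces it is attained by closed-form policy optimization.

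We do not know whether a constant number of sweeps per base-learner can attain the $\log(SA)$ branch. Schlisselberg et al. (2026) ask a related question for static regret with known transitions. Bandit feedback and drifting transitions are also natural next steps.

## A Proof of Lemma 1

Let $I=\{k_1,\dots,k_2\}$. For any functions $\psi_k$ with values in $[0,M]$, summation by parts gives

$$\sum_{k\in I}\langle q^c_k,\psi_k-\psi_{k+1}\rangle\le\langle q^c_{k_1},\psi_{k_1}\rangle+\sum_{k=k_1+1}^{k_2}\langle q^c_k-q^c_{k-1},\psi_k\rangle\le M(H+\bar P_I).$$

We apply this to each type of base-learner.

**Soft learner.** On $\mathcal E$, the quantity being clipped in (2) is at least $\mathbb P_hW_{k,h+1}$, which lies in $[0,H-h]$. Hence $r_{k,h}\le Q_{k,h}-\mathbb P_hW_{k,h+1}$. Take expectations along $\pi^c_k$ and sum over $h$:

$$\langle q^c_k,r_k\rangle\le W_{k,1}(s_{k,1})+\sum_h\mathbb E_{\pi^c_k}\big[Q_{k,h}(s_h,a_h)-W_{k,h}(s_h)\big].\tag{9}$$

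By (3) and $-\log(1-\gamma)\le1/K$,

$$\eta(Q_{k,h}-W_{k,h})\le\log\pi_{k+1,h}-\log\pi_{k,h}+1/K.$$

The functions $\psi_k=-\log\pi_k$ take values in $[0,\log(2AK)]$. Summing over $I$ therefore gives

$$G_I\le e^\varepsilon\sum_{k\in I}v_k+\frac H\varepsilon\big[(H+\bar P_I)\log(2AK)+H\big]\le e^\varepsilon\sum_{k\in I}v_k+\frac{\lambda_{\rm s}(H+\bar P_I)}\varepsilon.$$

Multiplying by $e^{-\varepsilon}\in[1-\varepsilon,1]$ proves the claim.

**Projection learner.** On $\mathcal E$ we have $q^c_k\in\mathcal D_k$. Lemma 7, applied to the probability vectors $q/H$, gives $\langle q^c_k,\log q^*_k\rangle\ge\langle q^c_k,\log\mu_k\rangle$. The accuracy of $\hat q_k$ implies $\tilde q_k\ge(1-\gamma)q^*_k$ entrywise. Thus

$$\langle q^c_k,\log\tilde q_k\rangle\ge\langle q^c_k,\log\mu_k\rangle-H/K.$$

Let $c_{k,h}\le e^\varepsilon$ be the normalizing constant in (4). Since $e^{\varepsilon r}\le1+\varepsilon e^\varepsilon r$ for $r\in[0,1]$,

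$$\sum_h\log c_{k,h}\le\varepsilon e^\varepsilon\langle\tilde q_k,r_k\rangle\le\varepsilon e^\varepsilon v_k+H/K.$$

The identity $\varepsilon r_{k,h}=\log\mu_{k+1,h}-\log\tilde q_{k,h}+\log c_{k,h}$ now yields

$$\varepsilon\langle q^c_k,r_k\rangle\le\langle q^c_k,\log\mu_{k+1}-\log\mu_k\rangle+\varepsilon e^\varepsilon v_k+2H/K.$$

Every entry of $\mu_k$ is at least $\gamma e^{-\varepsilon}/(S^2A)\ge1/(3S^2AK)$. Sum over $I$ with $\psi_k=-\log\mu_k$ and use $3e^2<23$ to get

$$G_I\le e^\varepsilon\sum_{k\in I}v_k+\frac{\lambda_{\rm p}(H+\bar P_I)}\varepsilon.$$

Multiplying by $e^{-\varepsilon}$ again gives the claim. ∎

## B Proof of Lemma 2

Let $g^i_k=(v^i_k-\bar v_k)/H\in[-1,1]$. The choice of $p_k$ gives $\sum_i\varepsilon_iw^i_kg^i_k=0$. In each episode the total weight thus grows by the number of base-learners, which is at most $2N\le2K$. Consequently $1\le w^i_k\le2K(K+1)\le e^\iota$ for all $k\le K+1$.

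Since $w^i_{k+1}\ge w^i_k(1+\varepsilon_ig^i_k)$, we obtain $\sum_{k\in I}\log(1+\varepsilon_ig^i_k)\le\iota$. Use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, together with $(g^i_k)^2\le(v^i_k+\bar v_k)/H$. This gives

$$(1-\varepsilon_i)\sum_{k\in I}v^i_k\le(1+\varepsilon_i)\sum_{k\in I}\bar v_k+\frac{H\iota}{\varepsilon_i}.$$

Divide by $1+\varepsilon_i$ and use $(1-\varepsilon_i)/(1+\varepsilon_i)\ge1-2\varepsilon_i$. ∎

## C Proof of Lemma 3

### C.1 Main Proof

Let $\mathcal F_k$ be generated by the first $k-1$ episodes together with $r_k$ and $s_{k,1}$. The confidence sets $\mathcal C_{k,h}$ and all of $p_k,\pi^i_k,W^i_k,v^i_k$ are $\mathcal F_k$-measurable. Given $\mathcal F_k$, the index $i_k$ has law $p_k$ and the trajectory follows $\pi^{i_k}_k$.

Define three variables with values in $[0,H]$:

$$L_k=V^{\pi_k}_{k,1}(s_{k,1}),\qquad U_k=\sum_h\min\{1,u_{k,h}\},\qquad Y_k=\frac1{H^2}\sum_h[\mathbb V_hW^{i_k}_{k,h+1}](s_{k,h},a_{k,h}).$$

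Write $\bar L_k,\bar U_k,\bar Y_k$ for their expectations given $\mathcal F_k$. A subscript $I$ denotes a sum over $k\in I$. We use three auxiliary lemmas.

**Lemma 4.** *$\Pr(\mathcal E)\ge1-\delta/2$.*

**Lemma 5.** *On $\mathcal E$, for all $I$ and $\varepsilon\in\mathcal H$, we have $U_I\le\varepsilon(Y_I+H)+72d^2H\iota^2/\varepsilon$.*

**Lemma 6.** *Let $R_k=\bar L_k+2H\bar U_k$. On $\mathcal E$, we have $\bar v_k\le R_k$ and $H\bar Y_k\le2R_k$ for all $k$.*

By Lemma 8, each of the following inequalities fails with probability at most $e^{-\iota}$:

$$\bar U_I\le2U_I+4H\iota,\qquad Y_I\le\tfrac32\bar Y_I+2H\iota,\qquad L_I\ge(1-\varepsilon)\bar L_I-H\iota/\varepsilon.\tag{10}$$

Over all $I$ and $\varepsilon\in\mathcal H$ there are at most $K^2(N+2)\le3K^3$ of them. So all of them hold, together with $\mathcal E$, with probability at least $1-\delta$. We work on this event.

Combine Lemma 5 with the first two inequalities of (10). Since $\varepsilon\le1/32$,

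$$\bar U_I\le3\varepsilon\bar Y_I+4\varepsilon H\iota+2\varepsilon H+4H\iota+\frac{144d^2H\iota^2}\varepsilon\le3\varepsilon\bar Y_I+\frac{145d^2H\iota^2}\varepsilon.$$

The variance bound of Lemma 6 then gives $R_I\le\bar L_I+12\varepsilon R_I+290d^2H^2\iota^2/\varepsilon$. Rearranging and using $\bar v_k\le R_k$,

$$\bar L_I\ge(1-12\varepsilon)\sum_{k\in I}\bar v_k-\frac{290d^2H^2\iota^2}\varepsilon.$$

Substituting this into the last inequality of (10) proves Lemma 3. ∎

### C.2 Proofs of Auxiliary Lemmas

For Lemmas 4 and 5, fix $h$ and drop it from the notation. In episode $k$, write $u=u_{k,h}$, evaluate $\mathbb Pf$ and $\mathbb Vf$ at $(s_{k,h},a_{k,h})$, and let $X=\sigma^{-1}[x_1,x_2]\in\mathbb R^{d\times2}$. Then $\Sigma_{k+1}=\Sigma_k+XX^\top$. Since $\sigma^2\ge1/K$ and $\|x_j\|_2\le1$,

$$\log\frac{\det\Sigma_{K+1}}{\det\Sigma_1}\le d\log(1+2K^2B^2)\le d\iota.\tag{11}$$

If $\theta^*\in\mathcal C_k$, then $|m_j-\mathbb Pf_j|\le\min\{1,u_j\}$. We also have $\mathbb Pf_2=\mathbb Vf_1+(\mathbb Pf_1-m_1)^2$ and $\mathbb Vf_2\le\mathbb Pf_2$. Hence, whenever $\theta^*\in\mathcal C_k$,

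$$\max\{\mathbb Vf_1,\mathbb Vf_2\}\le\mathbb Pf_2\le\sigma^2\le\mathbb Vf_1+1/K+2u.\tag{12}$$

#### C.2.1 Proof of Lemma 4

Let $\xi\in\mathbb R^2$ have entries $\xi_j=(f_j(s_{k,h+1})-\mathbb Pf_j)/\sigma$. Set $z_1=0$, $z_{k+1}=z_k+X\xi$ and $Z_k=z_k^\top\Sigma_k^{-1}z_k$. We have $\hat\theta_k-\theta^*=\Sigma_k^{-1}(z_k-B^{-2}\theta^*)$, so

$$\|\hat\theta_k-\theta^*\|_{\Sigma_k}\le\sqrt{Z_k}+1.$$

Thus $Z_k\le19d\iota$ implies $\theta^*\in\mathcal C_k$.

**One-step recursion.** Define $\zeta=X^\top\Sigma_{k+1}^{-1}z_k$ and $M_k=X^\top\Sigma_{k+1}^{-1}X$. For every vector $t$ we have $Z_k\ge2t^\top z_k-t^\top\Sigma_kt$. Taking $t=\Sigma_{k+1}^{-1}z_k$ gives $Z_k\ge z_k^\top\Sigma_{k+1}^{-1}z_k+\|\zeta\|_2^2$. Expanding $Z_{k+1}$, we obtain

$$Z_{k+1}-Z_k\le\chi-\|\zeta\|_2^2,\qquad\chi=2\zeta^\top\xi+\xi^\top M_k\xi.$$

Moreover,

$$\operatorname{tr}M_k=\operatorname{tr}(\mathrm{Id}-\Sigma_{k+1}^{-1}\Sigma_k)\le\log\frac{\det\Sigma_{k+1}}{\det\Sigma_k},$$

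so $\sum_k\operatorname{tr}M_k\le d\iota$ by (11).

**Moments of the increment.** Let $\mathbb E_k$ condition on $\mathcal F_k$, $i_k$ and the trajectory up to $(s_{k,h},a_{k,h})$. This conditioning fixes $f_1,f_2,X,\zeta,M_k$, and $\mathbb E_k\xi=0$.

Suppose $Z_k\le19d\iota$. By (12), $\mathbb E_k\|\xi\|_2^2\le2$. We also have $|\xi_j|\le1/\sigma$ and $|\zeta_j|\le\sqrt{Z_k}\,\|x_j\|_{\Sigma_k^{-1}}/\sigma\le u_j/\sigma$. Because $\sigma^2\ge u$,

$$|\zeta^\top\xi|\le\frac u{\sigma^2}\le1,\qquad 0\le\xi^\top M_k\xi\le\|X\xi\|^2_{\Sigma_k^{-1}}\le\Big(\frac u{\beta\sigma^2}\Big)^2\le1.$$

Therefore $\chi\le3$ and $\mathbb E_k\chi\le2\operatorname{tr}M_k$, and

$$\mathbb E_k\chi^2\le8\,\mathbb E_k(\zeta^\top\xi)^2+2\,\mathbb E_k\,\xi^\top M_k\xi\le16\|\zeta\|_2^2+4\operatorname{tr}M_k.$$

Using $e^x\le1+x+x^2$ for $x\le1$, we conclude that

$$\mathbb E_ke^{\chi/16}\le\exp\Big(\frac{\|\zeta\|_2^2+3\operatorname{tr}M_k}{16}\Big).$$

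**Stopping.** Consider $\Phi_k=\exp\big((Z_k-3\sum_{j<k}\operatorname{tr}M_j)/16\big)$, stopped at the first $k$ with $Z_k>19d\iota$. By the two previous steps, it is a nonnegative supermartingale with $\Phi_1=1$. If it stops, its value exceeds $e^{d\iota}$. By Markov's inequality this has probability at most $e^{-\iota}$. A union bound over $h$ gives $\Pr(\mathcal E^c)\le He^{-\iota}\le\delta/2$. ∎

#### C.2.2 Proof of Lemma 5

Let $\nu=\mathbb Vf_1+1/K$ and

$$\tau_k=\operatorname{tr}(X^\top\Sigma_k^{-1}X)=\frac{u_1^2+u_2^2}{\beta^2\sigma^2}.$$

By (12), $u^2\le2\beta^2\tau_k\sigma^2\le2\beta^2\tau_k\nu+4\beta^2\tau_ku$. Solve this quadratic inequality, then use AM–GM and $\varepsilon\le1/8$:

$$u\le\sqrt{2\beta^2\tau_k\nu}+4\beta^2\tau_k\le\varepsilon\nu+\frac{\beta^2\tau_k}\varepsilon.$$

Since $\beta^2/\varepsilon\ge1$, it follows that

$$\min\{1,u\}\le\varepsilon\nu+\frac{\beta^2}\varepsilon\min\{1,\tau_k\}.$$

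We have $\det\Sigma_{k+1}/\det\Sigma_k\ge1+\tau_k$ and $\min\{1,\tau\}\le2\log(1+\tau)$. Hence (11) gives $\sum_k\min\{1,\tau_k\}\le2d\iota$. Summing over $k\in I$ and $h\in[H]$, with $\beta^2=36d\iota$, proves the lemma. ∎

#### C.2.3 Proof of Lemma 6

Fix $k$. We use only the $\mathcal F_k$-measurable event that $\theta^*_h\in\mathcal C_{k,h}$ for all $h$. Fix a base-learner, drop the indices $i$ and $k$, and define

$$\rho_h(s,a)=r_h(s,a)+2\min\big\{H,\ \beta\|\phi_{W_{h+1}}(s,a)\|_{\Sigma_h^{-1}}\big\}\ge0.$$

Both types of base-learner satisfy

$$Q_h\le\mathbb P_hW_{h+1}+\rho_h.\tag{13}$$

For a soft learner, this follows from (2) and Cauchy–Schwarz. For a projection learner, $\widehat{\mathbb P}_h(\cdot|s,a)$ and $\mathbb P_h(\cdot|s,a)$ both have parameters in $\mathcal C_h$, whose diameter in $\|\cdot\|_{\Sigma_h}$ is $2\beta$. In both cases the truncation at $H$ is valid because the continuation values lie in $[0,H]$.

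**A Bellman inequality.** Let $F:[0,H]\to[0,\infty)$ be nondecreasing and $c$-Lipschitz, with $F(0)=0$. Suppose that

$$F(W_h(s))\le\sum_a\pi_h(a|s)F(Q_h(s,a))\quad\text{for all }h,s.\tag{14}$$

By (13), $F(Q_h)\le F(\mathbb P_hW_{h+1})+c\rho_h$. Take expectations under $\pi$ and the true transition, and telescope over $h$:

$$F(W_1(s_1))+\mathbb E_\pi\sum_h\big[\mathbb P_hF(W_{h+1})-F(\mathbb P_hW_{h+1})\big](s_h,a_h)\le c\,\mathbb E_\pi\sum_h\rho_h(s_h,a_h).\tag{15}$$

**The score.** For a soft learner take $F(x)=(e^{\eta x}-1)/\eta$, with $c=e^\varepsilon$. Then (14) is an equality, $F(x)\ge x$, and the bracket in (15) is nonnegative by convexity. For a projection learner take $F(x)=x$. In both cases,

$$v\le\mathbb E_\pi\sum_h\rho_h(s_h,a_h).\tag{16}$$

**The variance.** Take $F(x)=x^2$, with $c=2H$. For a projection learner, (14) is Jensen's inequality.

For a soft learner, the numbers $e^{\eta Q_h(s,a)}$ lie in $[1,e]$ and have mean $e^{\eta W_h(s)}$ under $\pi_h(\cdot|s)$. The function $(\log t)^2$ has second derivative $2(1-\log t)/t^2\ge0$ on $[1,e]$. Jensen's inequality for this function gives (14).

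In both cases (15) yields

$$\mathbb E_\pi\sum_h[\mathbb V_hW_{h+1}](s_h,a_h)\le2H\,\mathbb E_\pi\sum_h\rho_h(s_h,a_h).\tag{17}$$

**Averaging.** When this base-learner is played,

$$\rho_h(s_{k,h},a_{k,h})\le r_{k,h}(s_{k,h},a_{k,h})+2H\min\{1,u_{k,h}\}.$$

So the average of $\mathbb E_\pi\sum_h\rho_h$ over $i\sim p_k$ is at most $R_k$. Averaging (16) and (17) gives $\bar v_k\le R_k$ and $H^2\bar Y_k\le2HR_k$. ∎

## D Proof of Proposition 1

The argument is mirror descent under relative smoothness and relative strong convexity (Lu et al., 2018), applied jointly to the policy and the transition. We drop the index $k$.

Represent a pair $(\pi,\widehat{\mathbb P})$ by $\kappa_h(a,s'|s)=\pi_h(a|s)\widehat{\mathbb P}_h(s'|s,a)$. The feasible values of $\kappa_h(\cdot|s)$ form a compact convex set $\mathcal K_h(s)$. Let $q^\kappa$ be the occupancy measure of $\kappa$, and define

$$\Psi(\kappa)=\sum_h\mathrm{KL}(q^\kappa_h\|\mu_h),\qquad E(\kappa,\kappa')=\sum_h\mathrm{KL}(q^\kappa_h\|q^{\kappa'}_h),$$

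$$D(\kappa,\kappa')=\sum_h\mathbb E_\kappa\,\mathrm{KL}\big(\kappa_h(\cdot|s_h)\,\|\,\kappa'_h(\cdot|s_h)\big).$$

Here $D$ is the KL divergence between the two laws of the trajectory. The chain rule gives $D\le E$. Data processing bounds each summand of $E$ by $D$, so $E\le HD$.

**The sweeps.** Let $\kappa^0_h(\cdot|s)$ be the KL projection of the uniform distribution onto $\mathcal K_h(s)$. By Lemma 7, every element of $\mathcal K_h(s)$ has divergence at most $\log(SA)$ from it.

Given $\kappa^n$, a forward sweep computes $\ell_h=H^{-1}\log(q^{\kappa^n}_h/\mu_h)$, with $\ell_h=0$ outside the support of $q^{\kappa^n}_h$. A backward sweep starts from $J_{H+1}=0$ and computes

$$J_h(s)=\min_{\alpha\in\mathcal K_h(s)}\ \sum_{a,s'}\alpha(a,s')\big[\ell_h(s,a,s')+J_{h+1}(s')\big]+\mathrm{KL}\big(\alpha\,\|\,\kappa^n_h(\cdot|s)\big).$$

Let $\kappa^{n+1}_h(\cdot|s)$ be the minimizer. By the chain rule, this problem splits into one convex program over $\mathcal P_h(s,a)$ for each action, followed by a softmax over actions. On $\mathcal E$, each program is parametrized by $\theta\in\mathbb R^d$.

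**Convergence.** Up to an additive constant, the local objective is a KL divergence from $\alpha$ to a fixed distribution. By Lemma 7, its value at any feasible $\alpha$ is at least $J_h(s)+\mathrm{KL}(\alpha\|\kappa_h^{n+1}(\cdot|s))$. By induction, all divergences from feasible points to the iterates are finite.

Sum the local inequalities along any feasible $\kappa$, and use $H\langle q^\kappa,\ell\rangle=\Psi(\kappa)-E(\kappa,\kappa^n)$:

$$\Psi(\kappa)-E(\kappa,\kappa^n)+HD(\kappa,\kappa^n)\ge HJ_1(s_1)+HD(\kappa,\kappa^{n+1}).$$

Equality holds for $\kappa=\kappa^{n+1}$. Let $\kappa^*$ minimize $\Psi$. Since $E\le HD$, the equality case gives $HJ_1(s_1)\ge\Psi(\kappa^{n+1})\ge\Psi(\kappa^*)$. Now take $\kappa=\kappa^*$ and use $E\ge D$:

$$D(\kappa^*,\kappa^{n+1})\le(1-1/H)\,D(\kappa^*,\kappa^n).$$

By Pinsker's inequality, $\|q^{\kappa^n}-q^*\|_\infty^2\le e^{-n/H}H\log(SA)$. This is at most $(\gamma/(S^2A))^2$ once $n\ge H\log\big(4K^2S^4A^2H\log(SA)\big)$. ∎

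## E Proof of Theorem 1

Work on the event of Lemma 3, and fix $I$ and a comparator sequence. Put

$$C=292\,d^2H^2\iota^2+\lambda(H+\bar P_I).$$

For $\varepsilon\in\mathcal H$, take the base-learner with step size $\varepsilon$ whose type attains $\lambda$. Chain Lemmas 1, 2 and 3, using $(1-\varepsilon)(1-2\varepsilon)(1-13\varepsilon)\ge1-16\varepsilon$. This gives

$$\text{D-Reg}_I\le16\,\varepsilon\,G_I+C/\varepsilon\qquad\text{for all }\varepsilon\in\mathcal H.$$

**Case 1: $G_I\le16C$.** Rewards are nonnegative, so $\text{D-Reg}_I\le G_I\le4\sqrt{CG_I}$.

**Case 2: $G_I>16C$.** Let $\varepsilon^*=\sqrt{C/(16G_I)}$. Then $\varepsilon^*<1/16=2\max\mathcal H$. Since $C\ge H$ and $G_I\le HK$, we also have $\varepsilon^*\ge1/(4\sqrt K)\ge\min\mathcal H$. So $\mathcal H$ contains $x\varepsilon^*$ for some $x\in[1/2,1]$, and

$$\text{D-Reg}_I\le4(x+1/x)\sqrt{CG_I}\le10\sqrt{CG_I}.$$

In both cases (7) follows, since $10\sqrt{292}<171$. Finally, (8) follows from $G_{[K]}\le HK$ and $\min\{\lambda_{\rm s},\lambda_{\rm p}\}=O(\Lambda\log(2K))$. ∎

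## F Proof of Theorem 2

Let $H_0=\lfloor H/2\rfloor$, and put

$$b_1=\lfloor\log_2A\rfloor,\qquad b_2=\lfloor\log_2\min\{S,A^{H_0}\}\rfloor,\qquad b=\max\{b_1,b_2\}.$$

Both $b_1$ and $b_2$ are at least one, and $H\le2H_0+1$. Hence

$$\Lambda\le\log_2A+2\log_2\min\{S,A^{H_0}\}\le6b.$$

**Encoding $b$ bits.** We construct a deterministic MDP, a number $H'\ge H/2$, and rewards $r^{j,\omega}$ for $j\in[b]$ and $\omega\in\{0,1\}$, with two properties.

- (a) For every policy and every $j$, the returns under $r^{j,0}$ and $r^{j,1}$ sum to $H'$.
- (b) For each $x\in\{0,1\}^b$, some policy $\pi^x$ has return $H'\,\mathbf 1\{x_j=\omega\}$ under every $r^{j,\omega}$.

If $b=b_1$, use one state, and label the actions by $b$-bit strings so that every string occurs. At each stage, $r^{j,\omega}$ pays one exactly when bit $j$ of the action's label is $\omega$. Here $H'=H$.

Otherwise use the states $0,\dots,2^b-1$ and the actions $0,\dots,A-1$, and start at state $0$. In stages $h\le H_0$, action $a$ moves $s$ to $(As+a)\bmod2^b$ and pays nothing. Every state can be reached, since $2^b\le A^{H_0}$. In later stages the state stays fixed, and $r^{j,\omega}$ pays one exactly when bit $j$ of the state is $\omega$. Here $H'=H-H_0$.

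Each construction uses at most two kernels $\mathbb P',\mathbb P''$. It satisfies Definition 1 with $\phi=(\mathbb P',\mathbb P'',0,\dots,0)/\sqrt2$ and $\theta^*_h\in\{\sqrt2e_1,\sqrt2e_2\}$.

**The path-length term.** Let $J=1+\lfloor\Gamma/(2H)\rfloor$, so that $J\ge(H+\Gamma)/(3H)$, and let $n=\min\{K,Jb\}$. Split the episodes into $n$ consecutive blocks, each of length at least $\lfloor K/n\rfloor\ge K/(2n)$. Collect consecutive blocks into at most $J$ groups of at most $b$ blocks each.

In the $j$-th block of a group, set $r_k=r^{j,\omega_k}$, where the $\omega_k$ are independent fair bits. By (a), the learner earns $H'/2$ per episode in expectation.

In each group the comparator plays $\pi^x$, where $x_j$ is the majority bit of the group's $j$-th block. It switches at most $J-1$ times, so $\bar P_K\le2H(J-1)\le\Gamma$.

A sum of $\ell$ independent random signs has expected absolute value at least $\sqrt{\ell/2}$ (Szarek, 1976). By (b), a block of length $\ell$ therefore contributes at least $(H'/2)\sqrt{\ell/2}$ to the expected regret. The total is at least

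$$n\cdot\frac H4\sqrt{\frac K{4n}}=\frac H8\sqrt{Kn}\ge\frac18\min\Big\{HK,\sqrt{\frac{\Lambda HK(H+\Gamma)}{18}}\Big\}.$$

Since $8\sqrt{18}<34$, this proves the first claim.

**The transition term.** Under the additional conditions, let $d'=\min\{d,\,1+\lfloor\sqrt{2K/H}\rfloor\}$. Then $d'\ge4$ and $K\ge(d'-1)^2H/2$. Apply Lemma 9 in dimension $d'$, pad the features with zeros, and duplicate actions until there are $A$ of them. A fixed comparator, for which $\bar P_K=0$, forces expected regret

$$\Omega\big(d'\sqrt{H^3K}\big)=\Omega\big(\min\{d\sqrt{H^3K},\,HK\}\big).$$

Choosing the harder of the two instances proves the second claim. ∎

## G Supporting Lemmas

**Lemma 7 (Csiszár, 1975).** *Let $\mathcal K$ be a closed convex set of distributions on a finite set. Suppose $\alpha^*$ minimizes $\mathrm{KL}(\cdot\|\mu)$ over $\mathcal K$, with finite value. Then, for all $\alpha\in\mathcal K$,*

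$$\mathrm{KL}(\alpha\|\mu)\ge\mathrm{KL}(\alpha\|\alpha^*)+\mathrm{KL}(\alpha^*\|\mu).$$

**Lemma 8.** *Let $T_k\in[0,H]$ be $\mathcal F_{k+1}$-measurable, and let $\bar T_k=\mathbb E[T_k\mid\mathcal F_k]$. Fix an interval $I$, a number $t\in(0,1]$ and a sign. With probability at least $1-e^{-\iota}$,*

$$\pm(T_I-\bar T_I)\le t\,\bar T_I+H\iota/t.$$

*Proof.* Since $e^x\le1+x+x^2$ for $x\le1$ and $T_k^2\le HT_k$,

$$\mathbb E[e^{\pm tT_k/H}\mid\mathcal F_k]\le\exp\big((\pm t+t^2)\bar T_k/H\big).$$

Hence $\exp\big(\frac tH[\pm(T_I-\bar T_I)-t\bar T_I]\big)$ has expectation at most one. Markov's inequality gives the claim. ∎

**Lemma 9 (Zhou et al., 2021; see also He et al., 2022, Theorem 5.3).** *Let $B\ge2$, $d\ge4$, $H\ge3$ and $K\ge(d-1)^2H/2$. For every algorithm there is a $B$-bounded linear mixture MDP of dimension $d$, with $H+2$ states, $2^{d-1}$ actions, a fixed initial state and a fixed known reward, on which the expected static regret is $\Omega(d\sqrt{H^3K})$.*
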